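\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title{On the robustness of the circle criterion and the stabilization of systems with passive nonlinearities from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the absolute stabilization of an unknown continuous-time Lur'e system with $q$ passive nonlinearities of unbounded gain, driven by linearly independent outputs. The data are exact samples of the input, the state and the nonlinearity, and noisy samples of the state derivative. For time-varying nonlinearities that are passive in each component, we prove that the matrix equality in the circle criterion can be replaced by an explicit inequality. This gives a semidefinite program whose solutions stabilize all systems consistent with the data. If the plant admits a circle criterion design, the program is feasible for sufficiently rich and accurate data. For well-conditioned plants and data, the worst-case noise level that linear controllers can tolerate is $2^{-\Theta(q)}$. It is independent of $q$ for time-invariant decoupled nonlinearities, and it is zero if $q\ge2$ and only the vector nonlinearity is passive. We also characterize the loops that remain absolutely stable, with a common Lyapunov norm, under small errors in the state and input matrices.
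\end{abstract}

\section{Introduction}

Passivity is the classical way to handle a nonlinearity of unknown gain. By the multivariable circle criterion \cite{khalil}, the system $\dot x=Ax+Lf(t,Hx)$ is stable for every passive $f$ if
\begin{equation}\label{eq:spr}
P\succ0,\qquad A^\top P+PA\prec0,\qquad PL+H^\top=0 .
\end{equation}
Arcak, Larsen and Kokotovi\'c \cite{arcak} used \eqref{eq:spr} for feedback design. Building on \cite{formulas}, Luppi, De Persis and Tesi \cite{luppi} showed that the design can be carried out from finitely many samples of the input, the state, its derivative and the nonlinearity. Their data are exact and $H$ is known. They single out the removal of prior knowledge on $L$ and $H$ as difficult, remove $L$, and leave noise for later work.

Several developments followed, many within the informativity framework of \cite{informativity}. Conditions for Lur'e systems in a bounded sector are given in \cite{finsler} for exact data and in \cite{qmi} for noisy data. The journal version of \cite{luppi} also considers perturbed data. Other work treats nonlinearity cancellation \cite{cancel}, contraction \cite{contraction} and performance analysis \cite{noori}. The standard certificate in this literature is a quadratic Lyapunov function shared by all systems that explain the data.

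For passive nonlinearities and unknown $L$, that certificate does not exist. The last relation in \eqref{eq:spr} is an equality, whereas noisy data locate $L$ only within an open set. With three or more nonlinearities, some systems in this set have no quadratic Lyapunov function even when taken one at a time. The problem left by \cite{luppi} thus depends on a question about the circle criterion itself: does absolute stability survive a small violation of the equality, and how small must the violation be?

The closest tools come from hysteresis and the Skorokhod problem. Normal reflection on a polyhedron is Lipschitz continuous \cite{kp,dupuis}, and our Lyapunov function adapts the graded maximum over subspaces used in proofs of this fact (see \cite{krejci}). The finite variation property of Section \ref{sec:exact} is a continuous-time form of the $\ell$-paracontractivity of \cite{kv}; for orthogonal projections it is known \cite{gunturk}. Our counterexample uses the idea, found in \cite{pasz,kopecka}, of turning a vector by many projections with little loss of norm.

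\textbf{Contribution.} Throughout, $H$ has full row rank. For componentwise passive, time-varying nonlinearities we obtain three results.
\begin{enumerate}
\item The circle criterion holds with an explicit tolerance in the equality (Theorem \ref{th:circle}). For general loops, robustness with a common Lyapunov norm is equivalent to nominal absolute stability together with a property of $HL$ alone (Theorem \ref{th:exact}).
\item A semidefinite program returns a globally stabilizing controller from noisy data when $A,B,L$ are unknown and $H$ is located only through the signs of the samples. For every plant that admits a circle criterion design, it is feasible under a rank condition and explicit accuracy bounds (Theorem \ref{th:data}).
\item The tolerance decreases exponentially with the number $q$ of nonlinearities, and this is unavoidable. There are uniformly well-conditioned systems satisfying \eqref{eq:spr} that lose absolute stability when one entry of $L$ changes by $O(2^{-q/21})$ (Theorem \ref{th:lower}).
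\end{enumerate}

\textbf{Structure.} Section \ref{sec:frame} formulates the problem and identifies the obstacles. Section \ref{sec:circle} contains the robustness results and Section \ref{sec:data} the design. Section \ref{sec:lower} proves the limit on the noise level. Section \ref{sec:concl} concludes.

\section{Framework and problem formulation}\label{sec:frame}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $1$-norm, $\|\cdot\|$ for the spectral norm, and $\He X=X+X^\top$. Consider
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Lv,\qquad z=Hx,\qquad v=f(t,z),
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $v,z\in\R^q$. The columns of $L$ are $L_i$ and the rows of $H$ are $H_i$. We distinguish three classes of nonlinearities.
\begin{enumerate}
\item {\it (Componentwise passive)} $z_if_i(t,z)\ge0$ for all $i,t,z$. This is our main class.
\item {\it (Time-invariant decoupled)} $f_i(t,z)=f_i(z_i)$ is continuous and $z_if_i(z_i)\ge0$. This is a subclass of the first.
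\item {\it (Vector passive)} $z^\top f(t,z)\ge0$. This is the passive class of \cite{luppi}. It contains the first, and equals it when $q=1$.
\end{enumerate}
The first two classes are unchanged by positive scalings of the $z_i$ and $v_i$. We normalize the rows of $H$ in \eqref{eq:plant} to unit length.

\begin{definition}\label{def:abs}
A trajectory of the triple $(A,L,H)$ is a pair $(x,v)$, with $x$ locally absolutely continuous and $v$ locally integrable, such that $\dot x=Ax+Lv$ and $v_iH_ix\ge0$ for all $i$, almost everywhere. The triple is absolutely stable if there are $c,\lambda>0$ such that $|x(t)|\le ce^{-\lambda t}|x(0)|$ for all trajectories and all $t\ge0$ in their domain. \qedp
\end{definition}

This gives global uniform exponential stability for all componentwise passive $f$. Our instability results use linear periodic $f$, so they also apply to the weaker definition in \cite{luppi}.

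As in \cite{arcak,luppi}, we use the feedback $u=Kx+Mv$. The closed loop is the triple $(A_c,L_c,H)$ with $A_c=A+BK$ and $L_c=L+BM$. We say that the plant {\it admits a circle criterion design} if
\begin{equation}\label{eq:design}
\He(A_cW)\prec0,\qquad L_c\Lambda+WH^\top=0
\end{equation}
for some $K$, $M$, $W\succ0$ and diagonal $\Lambda\succ0$. The passive designs of \cite{luppi} have $\Lambda=I$.

\subsection{Problem formulation}

Let $U_0,X_0,F_0,X_1$ have as columns $T$ samples of $u,x,v,\dot x$, taken from one or several experiments. Put $\Psi_0=[X_0^\top\ F_0^\top\ U_0^\top]^\top$.

\begin{assume}\label{as:noise}
$X_1=AX_0+BU_0+LF_0+D_0$, where $D_0$ is unknown and $\|D_0\|\le d$ for a known $d$. \qedp
\end{assume}

The signal $z$ is not measured. Let $\mathcal H$ be the set of matrices $H'$ with unit rows such that $(F_0)_{ik}(H'X_0)_{ik}\ge0$ for all $i,k$. If $H$ is known, let $\mathcal H=\{H\}$ instead.

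\begin{assume}\label{as:H}
A full row rank matrix $\hat H$ with unit rows and a number $r$ are known such that $\|H'-\hat H\|\le r$ for all $H'\in\mathcal H$. \qedp
\end{assume}

Finitely many samples can make $r$ arbitrarily small. Suppose that, for each $i$, every unit vector is within $r_0/2$ of $\pm x/|x|$ for some sample with $v_i\ne0$. Let $h,g$ be two candidates for row $i$ and put $y=(h-g)/|h-g|$. Then $h^\top y=-g^\top y=|h-g|/2$. If $|h-g|>r_0$, the two candidates give opposite signs to a sample direction near $y$, which is impossible. Hence $r=\sqrt q\,r_0$ is a valid bound for every $\hat H\in\mathcal H$.

A system $(A',B',L',H')$ is {\it consistent} with the data if $H'\in\mathcal H$ and $\|X_1-A'X_0-B'U_0-L'F_0\|\le d$. The problem is to find $K,M$ that stabilize all consistent systems for all nonlinearities of a given class.

\subsection{Obstacles}

By a quadratic Lyapunov function for a loop we mean a function $x^\top Px$, $P\succ0$, that is nonincreasing for every $f(z)=\Delta z$ with $\Delta\succeq0$ diagonal.

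\begin{proposition}\label{pr:obst}
Let $H$ be known, let $\|D_0\|<d$, and fix any $K,M$.
\begin{enumerate}
\item If $n\ge2$, the consistent closed loops have no common quadratic Lyapunov function.
\item If $q\ge3$, some consistent closed loop has no quadratic Lyapunov function.
\item If $q\ge2$, some consistent closed loop is unstable for a linear, time-invariant, vector passive $f$.
\end{enumerate}
\end{proposition}

{\it Proof.} All small changes of $L$ are consistent. So $L_c$ and $\Gamma=-HL_c$ range over sets with nonempty interior.

Let $x^\top Px$ be a quadratic Lyapunov function. Letting the $i$th entry of $\Delta$ tend to infinity gives $(x^\top PL_{c,i})(H_ix)\le0$ for all $x$. Thus $L_{c,i}$ lies on the line spanned by $P^{-1}H_i^\top$, which proves 1). It also follows that $\Gamma$ is a symmetric matrix times a diagonal one. Hence $\Gamma_{12}\Gamma_{23}\Gamma_{31}=\Gamma_{21}\Gamma_{32}\Gamma_{13}$. This identity holds on no open set, which proves 2).

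For 3), choose $HL_c$ nonsymmetric and a skew-symmetric $J$ with $\operatorname{tr}(HL_cJ)>0$. The map $f(z)=kJz$ is vector passive, and $A_c+kL_cJH$ has positive trace for large $k$. \qedp

The proof of 3) applies equally to linear time-invariant dynamic controllers. For linear control from noisy data we must therefore leave the third class, and we need a nonquadratic certificate.

\section{A robust circle criterion}\label{sec:circle}

\begin{theorem}{\it (Robust circle criterion)}\label{th:circle}
Let $P\succ0$ and $\alpha,a>0$ satisfy
\[
A^\top P+PA\preceq-2\alpha P,\qquad A^\top PA\preceq a^2P .
\]
Let $L$ have full column rank, let $\ell_i=-P^{1/2}L_i/|P^{1/2}L_i|$, and let $h_i$ be any positive multiple of $P^{-1/2}H_i^\top$. Suppose that each $\ell_i$ has distance at least $\sigma>0$ from the span of the others, and that $|h_i-\ell_i|\le\delta$ for all $i$. If
\begin{equation}\label{eq:tol}
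\varepsilon:=\delta\sum_{k=1}^q\sigma^{-k}<\frac{\alpha}{\sqrt{\alpha^2+a^2}},
\end{equation}
then $(A,L,H)$ is absolutely stable. With $\lambda=\alpha-a\varepsilon/\sqrt{1-\varepsilon^2}>0$, all trajectories satisfy
\[
|P^{1/2}x(t)|\le(1-\varepsilon^2)^{-1/2}e^{-\lambda t}|P^{1/2}x(0)| .
\]
\end{theorem}

{\it Proof.} After a change of coordinates and a scaling of the $v_i$, we have $P=I$ and
\[
\dot x=Ax-\sum_i\ell_iv_i,\qquad v_i\,h_i^\top x\ge0 .
\]
We may assume $|h_i-\ell_i|<\delta$, since otherwise we increase $\delta$ slightly and pass to the limit.

Set $\varepsilon_0=0$ and $\varepsilon_{k+1}=(\varepsilon_k+\delta)/\sigma$. This sequence increases to $\varepsilon_q=\varepsilon<1$. For $\mathcal I\subseteq\{1,\dots,q\}$, let $\Pi_{\mathcal I}$ be the orthogonal projection onto $\operatorname{span}\{\ell_i:i\in\mathcal I\}$. Define
\begin{equation}\label{eq:V}
V(x)=\max_{\mathcal I}V_{\mathcal I}(x),\qquad
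V_{\mathcal I}(x)=\frac{|x-\Pi_{\mathcal I}x|^2}{1-\varepsilon_{|\mathcal I|}^2}.
\end{equation}
The empty set is included, so $|x|^2\le V(x)\le|x|^2/(1-\varepsilon^2)$.

Let $V(x)=V_{\mathcal I}(x)=1$. Put $k=|\mathcal I|$ and $y=x-\Pi_{\mathcal I}x$. Then
\[
|x|\le1,\qquad |y|^2=1-\varepsilon_k^2,\qquad |\Pi_{\mathcal I}x|\le\varepsilon_k .
\]
For $j\in\mathcal I$ we have $\ell_j^\top y=0$. We claim that
\begin{equation}\label{eq:sign}
(\ell_j^\top y)(h_j^\top x)>0\qquad\text{for }j\notin\mathcal I .
\end{equation}
Let $\omega=|\ell_j-\Pi_{\mathcal I}\ell_j|\in[\sigma,1]$. The inequality $V_{\mathcal I\cup\{j\}}(x)\le1$ reads $|y|^2-(\ell_j^\top y)^2/\omega^2\le1-\varepsilon_{k+1}^2$. Hence
\[
(\ell_j^\top y)^2\ge\omega^2(\varepsilon_{k+1}^2-\varepsilon_k^2)
\ge(\varepsilon_k+\delta)^2-\omega^2\varepsilon_k^2
\ge\big(\delta+\sqrt{1-\omega^2}\,\varepsilon_k\big)^2 .
\]
On the other hand,
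\[
|h_j^\top x-\ell_j^\top y|\le|(h_j-\ell_j)^\top x|+|\ell_j^\top\Pi_{\mathcal I}x|
<\delta+\sqrt{1-\omega^2}\,\varepsilon_k .
\]
This proves \eqref{eq:sign}. It follows that $v_j\ell_j^\top y\ge0$ for all $j$, and therefore
\[
y^\top\dot x\le y^\top Ay+y^\top A\Pi_{\mathcal I}x\le-\alpha|y|^2+a\varepsilon_k|y|\le-\lambda|y|^2 .
\]
By homogeneity, $\dot V_{\mathcal I}\le-2\lambda V_{\mathcal I}$ whenever $x\ne0$ and $\mathcal I$ attains the maximum. The same is trivially true at $x=0$. The function $V(x(t))$ is locally absolutely continuous, and almost everywhere its derivative equals that of every maximizing $V_{\mathcal I}(x(t))$. Thus $\dot V\le-2\lambda V$ almost everywhere. \qedp

\begin{rem}[Incremental stability]
Let $f_i(t,z)=f_i(t,z_i)$ be nondecreasing in $z_i$. The difference of two solutions driven by the same additive input is a trajectory in the sense of Definition \ref{def:abs}. Theorem \ref{th:circle} then gives incremental exponential stability. The same holds for set-valued monotone elements such as dry friction. \qedp
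\end{rem}

\begin{example}
Consider the compressor surge model $\dot x_1=\frac98x_1-x_2-v$, $\dot x_2=u$, $z=x_1$ of \cite{arcak,luppi}. Put $\xi_1=x_1$, $\xi_2=x_2-\frac{17}8x_1$ and $u=\xi_1-\xi_2-\frac{17}8(\xi_1+\xi_2+v)$. Then
\[
\dot\xi=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}\xi-\ell v,\qquad z=h^\top\xi,\qquad \ell=h=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Here $P=I$, $\alpha=1$, $a=\sqrt2$ and $\sigma=1$, so \eqref{eq:tol} reads $\delta<1/\sqrt3$. We can take $\delta$ to be the sine of the angle between $\ell$ and $h$. With this drift, the loop stays absolutely stable as long as the angle is at most $35^\circ$. \qedp
\end{example}

\subsection{Loops that need not satisfy the circle criterion}\label{sec:exact}

We say that $\Gamma\in\R^{q\times q}$ has {\it finite variation} if there is $c$ such that $\int_0^t|v|_1\le c|z(0)|$ for all $t$ and all solutions of $\dot z=-\Gamma v$ with $v_iz_i\ge0$ for all $i$.

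\begin{theorem}{\it (Robust absolute stability)}\label{th:exact}
Let $H$ have full row rank. The following are equivalent.
\begin{enumerate}
\item $(A,L,H)$ is absolutely stable and $-HL$ has finite variation.
\item There are $\delta,\lambda>0$ and a norm $\phi$ such that $\dot\phi\le-\lambda\phi$ along all trajectories of all triples $(A',L',H)$ with $\|A'-A\|\le\delta$ and $\|L'-L\|\le\delta$.
\end{enumerate}
In this case all triples $(A',L',H')$ near $(A,L,H)$ are absolutely stable.
\end{theorem}

{\it Proof.} For a norm $\phi$ and $\beta\ge0$, consider the inequalities
\begin{equation}\label{eq:sub}
p^\top Ax\le-\lambda\phi(x),\qquad \sign(H_ix)\,p^\top L_i\le-\beta\quad(i=1,\dots,q),
\end{equation}
required for all $p\in\partial\phi(x)$ and all $x$ such that $Hx$ has no zero entry. They imply that along all trajectories
\begin{equation}\label{eq:diss}
\dot\phi\le-\lambda\phi-\beta|v|_1 .
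\end{equation}
Indeed, let $v_iH_ix\ge0$ for all $i$. Since $H$ is onto, $x$ is a limit of points $x'$ with $H_ix'\ne0$ and $v_iH_ix'\ge0$ for all $i$. A limit of subgradients at these points is a vector $p\in\partial\phi(x)$ with $p^\top(Ax+Lv)\le-\lambda\phi(x)-\beta|v|_1$. By convexity, for almost every $t$ we have $\dot\phi=p^\top\dot x$ for all $p\in\partial\phi(x(t))$. This gives \eqref{eq:diss}.

1)$\Rightarrow$2). Let $\Delta(\cdot)$ range over piecewise constant, nonnegative diagonal matrices, and let $\lambda_0$ be the nominal decay rate. Following the usual converse construction (cf.\ \cite{molchanov}), put
\begin{align*}
\phi_0(x_0)&=\sup_{\Delta,\,t\ge0}e^{\lambda_0t}|x(t)|,&&\dot x=(A+L\Delta H)x,\quad x(0)=x_0,\\
\phi_1(z_0)&=\sup_{\Delta}\int_0^\infty|\Delta z|_1\,dt,&&\dot z=HL\Delta z,\quad z(0)=z_0 .
\end{align*}
By 1), $\phi_0$ is a norm and $\phi_1$ is a finite seminorm. Follow a constant $\Delta$ for a short time, and then an arbitrary one. This gives
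\[
p^\top(A+L\Delta H)x\le-\lambda_0\phi_0(x)\quad\text{for }p\in\partial\phi_0(x),\qquad
p^\top HL\Delta z\le-|\Delta z|_1\quad\text{for }p\in\partial\phi_1(z).
\]
Since $\Delta$ is arbitrary, $\phi_0$ satisfies \eqref{eq:sub} with constants $(\lambda_0,0)$. Subgradients of seminorms are bounded. So, for small $\beta>0$, the norm $\phi(x)=\phi_0(x)+\beta\phi_1(Hx)$ satisfies \eqref{eq:sub} with constants $(\lambda_0/2,\beta)$. It then satisfies \eqref{eq:sub} with constants $(\lambda_0/4,0)$ for all $A',L'$ near $A,L$.

2)$\Rightarrow$1). Absolute stability is clear. Large constant gains give $(H_ix)\,p^\top L_i'\le0$ for all admissible $L'$ and all $p\in\partial\phi(x)$. Hence $\sign(H_ix)\,p^\top L_i\le-\delta|p|$ when $H_ix\ne0$. Such $p$ have dual norm one. Thus \eqref{eq:sub} holds for the triple $(0,L,H)$, with $\lambda=0$ and some $\beta>0$. Every solution of $\dot z=HLv$ with $v_iz_i\ge0$ is the output of a trajectory of this triple with $x(0)=H^\dagger z(0)$. Integrating \eqref{eq:diss} gives finite variation.

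Finally, $H'=HS$ with $S=I+H^\dagger(H'-H)$ close to $I$. In the coordinates $Sx$, the triple $(A',L',H')$ becomes $(SA'S^{-1},SL',H)$, to which 2) applies. \qedp

\begin{corollary}
If $(A,L,H)$ is absolutely stable and $HL$ is symmetric negative definite, then all nearby triples are absolutely stable.
\end{corollary}

{\it Proof.} After a diagonal scaling, $-HL=\ell^\top\ell$, where $\ell$ has independent unit columns $\ell_i$. Form the norm $\phi=\sqrt V$ from \eqref{eq:V} with a small $\delta>0$. Its subgradients at $x\ne0$ are nonnegative combinations of the vectors $y$ of the maximizing sets. By \eqref{eq:sign}, $(\ell_i^\top p)(h^\top x)\ge0$ whenever $p\in\partial\phi(x)$ and $|h-\ell_i|<\delta$.

Let $\phi^*$ be the dual norm, $p\ne0$ and $x\in\partial\phi^*(p)$. Then $\phi(x)=1$ and $p/\phi^*(p)\in\partial\phi(x)$. So $\sign(\ell_i^\top p)\,\ell_i^\top x\ge\delta|x|\ge\delta\sqrt{1-\varepsilon^2}$ when $\ell_i^\top p\neq0$. This is \eqref{eq:sub} for $\phi^*$ and the triple $(0,-\ell,\ell^\top)$, with $\lambda=0$ and $\beta>0$. Finite variation follows as above, and Theorem \ref{th:exact} applies. \qedp

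\section{Learning control from noisy data}\label{sec:data}

The function \eqref{eq:V} has $2^q$ pieces and depends on the unknown $L_c$. It never has to be computed, because the hypotheses of Theorem \ref{th:circle} can be enforced by convex constraints on the data. We use the parametrization of \cite{luppi}. Fix $\alpha,a,\mu>0$ and $\kappa\ge1$. The unknowns are $Y_1\in\R^{T\times n}$, $Y_2\in\R^{T\times q}$, a symmetric $W$ and a diagonal $\Lambda$:
\begin{subequations}\label{eq:sdp}
\begin{align}
&\begin{bmatrix}X_0\\F_0\end{bmatrix}\begin{bmatrix}Y_1&Y_2\end{bmatrix}=\begin{bmatrix}W&0\\0&\Lambda\end{bmatrix},\qquad I\preceq W\preceq\kappa I,\qquad\Lambda\succ0,\label{eq:s1}\\
&\He(X_1Y_1)+2\alpha W+2d\|Y_1\|I\preceq0,\label{eq:s2}\\
&\|X_1Y_1\|+d\|Y_1\|\le a,\label{eq:s3}\\
&\|X_1Y_2+W\hat H^\top\|+d\|Y_2\|+\sqrt\kappa\,r\le\mu.\label{eq:s4}
\end{align}
\end{subequations}
This is a semidefinite program of size polynomial in $n$, $q$ and $T$. Let $\underline s$ and $\bar s$ be the smallest and largest singular values of $\hat H$, and put
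\[
\mu_1=\frac{\alpha}{4a}\Big(\frac{\underline s}{2\sqrt\kappa}\Big)^q,\qquad
\mu_2=\frac{\alpha}{4a}\,\frac{\underline s^2}{\bar s\sqrt\kappa}.
\]

\begin{theorem}{\it (Absolute stabilization from noisy data)}\label{th:data}
Let Assumptions \ref{as:noise} and \ref{as:H} hold. Given a solution of \eqref{eq:sdp}, put $K=U_0Y_1W^{-1}$ and $M=U_0Y_2\Lambda^{-1}$.
\begin{enumerate}
\item If $\mu\le\mu_1$, every consistent closed loop is absolutely stable.
\item If $\mu\le\mu_2$, every consistent closed loop is globally asymptotically stable for every time-invariant decoupled nonlinearity.
\end{enumerate}
Conversely, let $\Psi_0$ have full row rank and let the plant satisfy \eqref{eq:design}. Scale $(W,\Lambda)$ and choose $\kappa,\alpha,a$ so that $I\preceq W\preceq\kappa I$, $\He(A_cW)\preceq-4\alpha W$ and $\|A_cW\|\le a/2$. Put
\[
G=\begin{bmatrix}W&0\\0&\Lambda\\KW&M\Lambda\end{bmatrix},\qquad
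\nu=\frac{d\,\|G\|}{\sigma_{\min}(\Psi_0)} .
\]
Then \eqref{eq:sdp} is feasible whenever $2\nu\le\alpha$ and $2\nu+2\kappa r\le\mu$.
\end{theorem}

{\it Proof.} Let $(A,B,L,H)$ be any consistent system and let $D=X_1-AX_0-BU_0-LF_0$. By \eqref{eq:s1},
\[
A_cW=(X_1-D)Y_1,\qquad L_c\Lambda=(X_1-D)Y_2 .
\]
Use $W^{-1/2}x$ as the state and $\Lambda^{-1}v$ as the nonlinear term, keeping the names $x$ and $v$. The loop becomes $\dot x=\tilde Ax-\ell v$, $z=h^\top x$, where
\[
\tilde A=W^{-1/2}A_cW^{1/2},\qquad \ell=-W^{-1/2}L_c\Lambda,\qquad h=W^{1/2}H^\top .
\]
By \eqref{eq:s2}, \eqref{eq:s3} and $W\succeq I$, we have $\He\tilde A\preceq-2\alpha I$ and $\|\tilde A\|\le a$. In particular $\alpha\le a$, so $\mu\le\underline s/4\le1/4$ in both cases. Let $\hat h=W^{1/2}\hat H^\top$. By \eqref{eq:s4}, any two of $\ell,h,\hat h$ differ by at most $\mu$ in norm. The columns of $\hat h$ have lengths in $[1,\sqrt\kappa]$, and $\sigma_{\min}(\hat h)\ge\underline s$.

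1) The columns of $\ell$ have lengths in $[3/4,5\sqrt\kappa/4]$, and $\sigma_{\min}(\ell)\ge3\underline s/4$. After normalizing them, we can take $\sigma=\underline s/(2\sqrt\kappa)\le1/2$ and $\delta=4\mu/3$ in Theorem \ref{th:circle}. Then
\[
\varepsilon\le2\delta\sigma^{-q}\le\frac{2\alpha}{3a}<\frac{\alpha}{\sqrt{\alpha^2+a^2}} .
\]

2) This case follows from the classical Popov argument \cite{khalil}. Put $\gamma=3\underline s^2/8$ and $\beta=5\bar s\sqrt\kappa/4$. Then $\|h\|\le\beta$ and $v^\top h^\top\ell v\ge|hv|(|hv|-\mu|v|)\ge\gamma|v|^2$. With $\tau=\alpha\gamma/(a\beta)^2$, the function
\[
V=\tfrac12|x|^2+\tau\sum_i\int_0^{z_i}f_i(s)\,ds
\]
is positive definite and proper, and
\[
\dot V\le-\alpha|x|^2+(\mu+\tau a\beta)|x||v|-\tau\gamma|v|^2 .
\]
The right-hand side is negative definite because $\mu_2<\alpha\gamma/(a\beta)=\tau a\beta$.

For the converse, take $[Y_1\ Y_2]=\Psi_0^\dagger G$. Then \eqref{eq:s1} holds, $d\|Y_j\|\le\nu$, and
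\[
X_1Y_1=A_cW+D_0Y_1,\qquad X_1Y_2=-WH^\top+D_0Y_2 .
\]
The left sides of \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4} are at most $(4\nu-2\alpha)I$, $a/2+2\nu$ and $2\nu+2\kappa r$, respectively. Since $a/2\ge\|A_cW\|\ge2\alpha$, all three constraints hold. \qedp

\begin{rem}[Linear state feedback]
Adding the constraint $U_0Y_2=0$ gives $M=0$, so that $v$ is needed only during the experiment. The converse then applies to plants that satisfy \eqref{eq:design} with $M=0$. \qedp
\end{rem}

The tolerance $\mu_1$ decreases exponentially in $q$, while $\mu_2$ involves only conditioning. We next show that this difference belongs to the problem.

\section{The accuracy that the data must have}\label{sec:lower}

In this section $c$ denotes absolute constants, which may change from line to line.

\begin{theorem}{\it (Exponential fragility)}\label{th:lower}
For every sufficiently large $q$ there are $\Gamma,\Gamma'\in\R^{q\times q}$ with the following properties.
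\begin{enumerate}
\item $\Gamma$ is symmetric and $c^{-1}I\preceq\Gamma\preceq cI$.
\item $\Gamma'$ differs from $\Gamma$ in one entry, by at most $c\,2^{-q/21}$.
\item Every triple $(A,L',H)$ with $HL'=-\Gamma'$ has an exponentially growing solution for some $f(t,z)=\Delta(t)z$, where $\Delta(t)\succeq0$ is diagonal, periodic and piecewise constant.
\end{enumerate}
\end{theorem}

The triple $(-I,-\Gamma,I)$ satisfies Theorem \ref{th:circle} with $P=\Gamma^{-1}$, $\alpha=a=1$, $\sigma\ge1/c$ and $\delta=0$. By the two theorems, its distance from the triples that are not absolutely stable is $2^{-\Theta(q)}$.

The proof works with the limit of large gains. Let $\mathcal I$ be an index set such that the principal submatrix $\Gamma_{\mathcal{II}}$ is symmetric positive definite. Call $\Gamma y$ the {\it residual} of $y$. To {\it relax} $\mathcal I$ is to change the entries $y_{\mathcal I}$ so that $(\Gamma y)_{\mathcal I}=0$. This linear map equals $\lim_{\tau\to\infty}\exp(-\tau D_{\mathcal I}\Gamma)$, where $D_{\mathcal I}$ is the diagonal indicator matrix of $\mathcal I$. A {\it word} is a finite product of such maps.

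We will start from a word with an eigenvalue close to $-1$. Adding 21 coordinates will halve the distance of this eigenvalue from $-1$, without degrading the conditioning. The step is governed by one fixed family of matrices.

\subsection{A fixed family of matrices}

Let $N=21$ and $b_i=(-1)^i$. Let $C\in\R^{N\times N}$ have entries $C_{ii}=1$ and $C_{ij}=\frac12\cos(\pi(i-j)/N)$ for $i\ne j$. Then $C\succeq I/2$. On vectors $\bx=(s,w)\in\R\times\R^N$ we use the inner product
\[
\langle(s,w),(s',w')\rangle=\tfrac12(ss'+w^\top Cw'),
\]
and write $\mathcal E(\bx)=\langle\bx,\bx\rangle$. For each $i$, the vectors $\bn_i=(b_i,e_i)$ and $\bg_i=(1,-b_ie_i)$ are orthonormal.

For parameters $\eta,\theta$, put $C_\theta=C+\theta e_1e_2^\top$. Let $S_i$ be the following two operations, performed in order:
\begin{itemize}
\item[(a)] subtract $\frac12\big(b_is+(C_\theta w)_i\big)\bn_i$;
\item[(b)] subtract $(2-\eta)s\,\bg_i$, using the updated value of $s$.
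\end{itemize}
Equivalently,
\begin{equation}\label{eq:S}
S_i\bx=\bx-\langle\bn_i,\bx\rangle\bn_i-(2-\eta)\langle\bg_i,\bx\rangle\bg_i,
\end{equation}
with the additional term $\frac12\theta w_2\big((2-\eta)b_1\bg_1-\bn_1\big)$ when $i=1$. Let $\mathcal T(\eta,\theta)=S_N\cdots S_1$.

\begin{lemma}\label{le:T}
There is $\bar\eta\in(0,1)$ with the following properties.
\begin{enumerate}
\item For $0\le\eta\le\bar\eta$, the matrix $\mathcal T(\eta,0)$ has an eigenvalue $-(1-\eta')$ with $0\le\eta'\le\eta/2$. It has a corresponding eigenvector $(s^*,w^*)$ with $\mathcal E(s^*,w^*)=1$, $|s^*|\le\frac12$ and $|s^*-b^\top w^*|\le1$.
\item For $0<\theta\le2N\bar\eta$ and $0\le\eta\le\theta/(2N)$, the matrix $\mathcal T(\eta,\theta)$ has a real eigenvalue less than $-1$.
\end{enumerate}
\end{lemma}

{\it Proof.} First let $\eta=\theta=0$. For $0\le i\le N$, let $\bx_i$ have $s=(-1)^i$, the first $i$ entries of $w$ equal to $-1$, and the other entries equal to $1$. At $\bx_{i-1}$,
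\[
(Cw)_i=1+\frac12\sum_{k=1}^{N-i}\cos\frac{\pi k}N-\frac12\sum_{k=1}^{i-1}\cos\frac{\pi k}N
=1+\frac12\sum_{k=1}^{N-1}\cos\frac{\pi k}N=1 .
\]
Thus $\langle\bn_i,\bx_{i-1}\rangle=0$ and $\langle\bg_i,\bx_{i-1}\rangle=-b_i$. By \eqref{eq:S},
\[
S_i\bx_{i-1}=\bx_{i-1}+2b_i\bg_i=\bx_i,\qquad
\langle\bn_i,\bx_i\rangle=0,\qquad\langle\bg_i,\bx_i\rangle=b_i,\qquad S_i\bx_i=\bx_{i-1}.
\]
Since $N$ is odd, $\bx_N=-\bx_0$. So $-1$ is an eigenvalue of $\mathcal T(0,0)$.

This eigenvalue is simple. Each $S_i$ is a self-adjoint contraction, so it is semisimple. An eigenvector $\bx$ loses no norm, so its image before stage $i$ is orthogonal to $\bn_i$. If $\bx$ had $s=0$, operations (a) and (b) would therefore do nothing at every stage, and we would get $\bx=-\bx$. Hence the eigenspace has dimension one.

The eigenvalue thus continues to a real analytic function $\chi(\eta,\theta)$. Self-adjointness gives $\langle\bx_0,S_N\cdots S_{i+1}\bx\rangle=-\langle\bx_i,\bx\rangle$ for $0\le i\le N$. In particular $\bx_0$ is also the adjoint eigenvector. With $\mathcal E_0=\mathcal E(\bx_0)$, each partial derivative at the origin is
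\[
\partial\chi=-\frac1{\mathcal E_0}\sum_{i=1}^N\langle\bx_i,(\partial S_i)\bx_{i-1}\rangle .
\]
Here $(\partial_\eta S_i)\bx_{i-1}=-b_i\bg_i$ and $(\partial_\theta S_1)\bx_0=b_1\bg_1-\bn_1/2$. Therefore
\begin{equation}\label{eq:chi}
\chi(\eta,\theta)=-1+\frac{N\eta-\theta}{\mathcal E_0}+O(\eta^2+\theta^2).
\end{equation}
Moreover,
\[
\mathcal E_0=\frac12+\frac N4+\frac1{4\sin^2(\pi/(2N))}>\frac{N^2}{\pi^2}>2N .
\]
Both eigenvalue claims now follow from \eqref{eq:chi} for small $\bar\eta$. At $\eta=0$, the unit eigenvector $\bx_0/\sqrt{\mathcal E_0}$ has $|s^*|<1/6$ and $|s^*-b^\top w^*|<1/3$. The eigenvector bounds follow by continuity. \qedp

\subsection{Adding coordinates}

Let $\Gamma\succ0$ be symmetric and put $E(y)=y^\top\Gamma y$. Suppose that a word for $\Gamma$ has the eigenvalue $-(1-\eta)$, with eigenvector $y^*$ and $E(y^*)=1$. Add coordinates $w\in\R^N$ and define
\begin{equation}\label{eq:ext}
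\xi=y^{*\top}\Gamma y,\qquad s=2\xi+b^\top w,\qquad E^+(y,w)=E(y)-\xi^2+\mathcal E(s,w).
\end{equation}
Since $E(y)-\xi^2=E(y-\xi y^*)$, the form $E^+$ is positive definite. Let $\Gamma^+$ be its symmetric matrix. Let $\Gamma^+_\theta$ be obtained by adding $\theta/2$ to the entry in row $w_1$ and column $w_2$.

\begin{lemma}\label{le:ext}
There is a word for $\Gamma^+_\theta$ that leaves the subspace $\{(y,w):y\in\R y^*\}$ invariant and acts on it, in the coordinates $(s,w)$, as $\mathcal T(\eta,\theta)$.
\end{lemma}

{\it Proof.} The residuals of $y$ and $w_i$ under $\Gamma^+_\theta$ are
\begin{equation}\label{eq:res}
\Gamma\big(y-(\xi-s)y^*\big)\qquad\text{and}\qquad\tfrac12\big(b_is+(C_\theta w)_i\big).
\end{equation}
The new word has $N$ stages. In stage $i$, first relax $w_i$ alone. Then run the old word with $w_i$ added to each of its index sets. Every set contains only one new coordinate, so its principal submatrix is that of $\Gamma^+$.

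Relaxing $w_i$ alone is operation (a). For the rest of the stage, the residual of $w_i$ is zero after each relaxation. If $\xi$ changes by $\zeta$, then by \eqref{eq:res} $w_i$ changes by $-b_i\zeta$, and so $s$ changes by $\zeta$. Hence $\bar\xi=\xi-s$ stays constant.

By \eqref{eq:res} again, the vector $y-\bar\xi y^*$ evolves exactly under the old word. It starts at $sy^*$ and so ends at $-(1-\eta)sy^*$. The total change of $\xi$ is $\zeta=-(2-\eta)s$, and $(s,w)$ changes by $\zeta\bg_i$. This is operation (b). \qedp

\subsection{Proof of Theorem \ref{th:lower}}

{\it Initial word.} Choose $q_0\ge3$ with $\cos^{q_0}(\pi/q_0)>1-\bar\eta$. In a plane of $\R^{q_0}$, let $u_k$ be a unit normal to the line at angle $\pi k/q_0$, for $k=1,\dots,q_0$. Apply the orthogonal projections along $u_1,\dots,u_{q_0}$ in this order. The product has rank one on the plane and is the identity on its orthogonal complement. It has the simple eigenvalue $-\cos^{q_0}(\pi/q_0)$.

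Perturb the $u_k$ slightly so that they form the columns of an invertible matrix $U$. The eigenvalue stays real and below $-(1-\bar\eta)$. It is at least $-1$, since the product is a contraction. For $\Gamma_0=U^\top U$, relaxing coordinate $k$ projects $Uy$ orthogonally along $u_k$. So $\Gamma_0$ has a word with eigenvalue $-(1-\eta_0)$, where $0\le\eta_0\le\bar\eta$.

{\it Recursion.} Apply Lemmas \ref{le:T} and \ref{le:ext} repeatedly with $\theta=0$. We obtain symmetric matrices $\Gamma_j\succ0$ of order $q_0+Nj$, with quadratic forms $E_j$. Each has a word with eigenvalue $-(1-\eta_j)$, where $0\le\eta_j\le\bar\eta2^{-j}$. At step $i$ we use the eigenvector $\bx_i^*$ supplied by Lemma \ref{le:T}.

{\it Conditioning.} Write $y=(y^0,w^1,\dots,w^j)$. Let $\xi_i$ be the $E_i$-inner product of $(y^0,w^1,\dots,w^i)$ with the unit eigenvector at level $i$, and put $s_i=2\xi_{i-1}+b^\top w^i$. By \eqref{eq:ext}, $\xi_i=\langle\bx_i^*,(s_i,w^i)\rangle$ for $i\ge1$. Define $\omega_i\ge0$ by
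\[
\omega_0^2=E_0(y^0)-\xi_0^2,\qquad
\omega_i^2=\mathcal E\big((s_i,w^i)-\xi_i\bx_i^*\big)=\mathcal E(s_i,w^i)-\xi_i^2 .
\]
Iterating \eqref{eq:ext} gives
\begin{equation}\label{eq:tele}
E_j(y)=E_0(y^0)+\sum_{i=1}^j\big(\mathcal E(s_i,w^i)-\xi_{i-1}^2\big)=\xi_j^2+\sum_{i=0}^j\omega_i^2 .
\end{equation}

The bound $|s^*|\le\frac12$ gives $|\xi_i|\le\frac12|\xi_{i-1}|+c|w^i|$. Hence $\sum_i\xi_i^2\le c|y|^2$, and the first expression in \eqref{eq:tele} gives $E_j(y)\le c|y|^2$.

For the reverse inequality, apply the functional $(s,w)\mapsto(s-b^\top w)/2$ to $(s_i,w^i)-\xi_i\bx_i^*$. The bound $|s^*-b^\top w^*|\le1$ gives $|\xi_{i-1}|\le\frac12|\xi_i|+c\,\omega_i$. Hence $\sum_i\xi_i^2\le cE_j(y)$, by the second expression in \eqref{eq:tele}. Also $|w^i|^2\le4(\omega_i^2+\xi_i^2)$ and $|y^0|^2\le c(\omega_0^2+\xi_0^2)$. Therefore $|y|^2\le cE_j(y)$. None of these constants depends on $j$.

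{\it Perturbation.} Let $j=\lfloor(q-q_0)/N\rfloor\ge1$ and $\theta=2N\bar\eta\,2^{1-j}$. Let $\Gamma$ and $\Gamma'$ be $\Gamma_j$ and $(\Gamma_{j-1})^+_\theta$, padded with an identity block to order $q$. Then 1) and 2) hold. By Lemmas \ref{le:T} and \ref{le:ext}, some word for $\Gamma'$, with index sets $\mathcal I_1,\dots,\mathcal I_R$, has an eigenvalue less than $-1$.

{\it Instability.} Fix $\tau$ so large that $\prod_l\exp(-\tau D_{\mathcal I_l}\Gamma')$, taken in the order of the word, has an eigenvalue of modulus greater than one. Let $y$ be a corresponding eigenvector. Then $\Gamma'y\ne0$, so $L'y\ne0$. Since
\[
\exp(\tau L'D_{\mathcal I}H)\,L'=L'\exp(-\tau D_{\mathcal I}\Gamma'),
\]
the product $\prod_l\exp(\tau L'D_{\mathcal I_l}H)$ has the same eigenvalue.

Let $\Delta(t)$ take the values $kD_{\mathcal I_1},\dots,kD_{\mathcal I_R}$ periodically, each for a time $\tau/k$. The monodromy matrix is $\prod_l\exp\big(\tau(A/k+L'D_{\mathcal I_l}H)\big)$. Its spectral radius exceeds one for large $k$, which proves 3). \qedp

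\subsection{Consequence for data-driven design}

With $\Gamma$ from Theorem \ref{th:lower}, consider the controllable plant
\begin{equation}\label{eq:hard}
\dot x_1=-x_1+x_2-\Gamma v,\qquad\dot x_2=u,\qquad z=x_1,
\end{equation}
where $x_1,x_2\in\R^q$ and $H$ is known.

\begin{corollary}\label{co:snr}
For the plant \eqref{eq:hard}, let $\Psi_0$ have full row rank and let $\|D_0\|\le d/2$.
\begin{enumerate}
\item If $d\le c^{-q}\sigma_{\min}(\Psi_0)$, then \eqref{eq:sdp} is feasible with $\mu=\mu_1$ and absolute constants $\alpha,a,\kappa$. It returns a controller that absolutely stabilizes all consistent systems.
\item If $d\ge c\,2^{-q/21}\|\Psi_0\|$, then no linear time-invariant controller with inputs $(x,v)$, static or of any finite order, absolutely stabilizes all consistent systems.
\end{enumerate}
\end{corollary}

{\it Proof.} 1) Take $K=[-\Gamma^{-1}\ \ {-I}]$, $M=0$, $\Lambda=I$ and $W=\operatorname{diag}(\Gamma,I)$. Then \eqref{eq:design} holds with $\He(A_cW)=-2W$. After scaling, $\kappa,\alpha,a$ in Theorem \ref{th:data} can be chosen independent of $q$, and $\|G\|\le c$. Also $r=0$ and $\underline s=1$. The claim follows from that theorem.

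2) Replacing $\Gamma$ by $\Gamma'$ changes $LF_0$ by at most $d/2$ in norm, so the resulting plant is consistent. Since $HB=0$, its closed loop with any such controller is a triple as in item 3) of Theorem \ref{th:lower}. \qedp

For data of bounded condition number, the critical noise-to-signal ratio of \eqref{eq:hard} is therefore $2^{-\Theta(q)}$. Such data are compatible with componentwise passivity: the samples $(x,v,u)=(e_k,0,0)$, $(H^\top e_i,e_i,0)$ and $(0,0,e_i)$ give a matrix $\Psi_0$ with condition number less than $3$. If the term $x_2$ is removed from the first equation of \eqref{eq:hard}, item 1) still holds, with $K=[0\ \ {-I}]$. Item 2) then holds for controllers of every kind, because $u$ no longer affects $x_1$.

\section{Conclusions}\label{sec:concl}

For componentwise passive nonlinearities driven by independent outputs, absolute stability survives small violations of the equality in the circle criterion. Circle criterion designs can therefore be learned from sufficiently accurate noisy data, without knowing $L$ or $H$. At fixed conditioning, the worst-case tolerance is exponentially small in the number of nonlinearities. It is independent of that number for time-invariant decoupled nonlinearities. For linear controllers it vanishes when $q\ge2$ and only vector passivity is known.

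We have determined the exponential order of the tolerance, but not its base. Noise in the samples of $x$ and $v$, and nonlinear controllers for the vector passive class, are not treated here.

\end{document}
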